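# Smallest linear programs for the weighted top-k and Usunier losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted top-$k$ hinge loss and the weighted Usunier loss are maxima of linear functions over polytopes. For $m$ categories and $L$ distinct positive weights, Tajima, Hirohashi, Zara and Kato described these polytopes with $\Theta(mL)$ inequalities. We determine how far this number can be reduced. For arbitrary real weights, $O(m\log(L+1))$ inequalities suffice, and this is optimal in the worst case for every $L$. If only $k$ weights are positive and $2\le k\le m^{1/16}$, the minimum is $(2+o(1))m$ whatever their values, so weighting the top $k$ positions is asymptotically free. Neither bound can be reached by the known formulations based on sorting or selection networks. Both require treating the categories unequally, since every symmetric description has at least $mL/2$ inequalities.

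## 1 Background and Motivation

Many loss functions for multi-category classification sort the margin violations and add them with decreasing weights [9, 12, 17]. Tajima et al. [16] treated these losses together by writing each one as the maximum of an inner product over a polytope. They called such a loss *mdos-type*. The feasible region of the dual training problem is a product of affine images of this polytope, and the direction finding step of their Frank-Wolfe algorithm is a linear program over that region.

To show that the two weighted losses are mdos-type, they describe the polytopes with one auxiliary vector in $\mathbb R^m$ for each of the $L$ distinct positive weights. The description has $\Theta(mL)$ inequalities, like the classical formulation for sums of largest entries [13]. Their algorithm avoids it by using a subgradient. A description is still needed when the loss enters a larger linear or quadratic program, and we ask how small it can be.

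The closest earlier results use comparator networks. Goemans [6] turned the sorting network of Ajtai, Komlós and Szemerédi [1] into a description of the permutahedron with $O(m\log m)$ inequalities. He proved its optimality by counting faces. Kaibel and Pashkovich [8] extended the construction to arbitrary weights. With $k$ positive weights, only the $k$ largest entries need to be sorted. Hence the best previous bound known to us is
$$O\big(m\cdot\min\{L,\ \log(k+1)\}\big).$$
Better networks cannot help, because Alekseev [2] proved that merely selecting the $k$ largest entries takes at least $(m-k)\lceil\log_2(k+1)\rceil$ comparators. In the unweighted case, Grande, Padrol and Sanyal [7] showed that the hypersimplex needs exactly $2m$ inequalities for $m\ge6$ and $2\le k\le m-2$.

We give two constructions that pass Alekseev's barrier, each with a matching lower bound. The first replaces $\min\{L,\log(k+1)\}$ by $\log(L+1)$. The second shows that the unweighted value $2m$ remains asymptotically correct for arbitrary weights, even when $k$ grows as a small power of $m$.

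**Notation:** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{0,x\}$, and $\mathbb 1[\cdot]$ for an indicator. The index of the $j$-th largest entry of a vector is $\pi(j)$, and $\beta(S)=\sum_{j\in S}\beta_j$. The *nonnegative rank* $\operatorname{rk}_+(M)$ is the least $r$ such that $M(S,T)=\sum_{i=1}^rF_i(S)G_i(T)$ with all $F_i,G_i\ge0$. We call each product a *term*. All implied constants are absolute.

## 2 Methods and Technical Solutions

### 2.1 The Weighted Losses and Their Polytopes

Fix a nonzero weight vector with $\rho_1\ge\dots\ge\rho_m=0$. Let $k_1<\dots<k_L$ be the indices $j$ with $\rho_j>\rho_{j+1}$, and put
$$w_\ell:=\rho_{k_\ell}-\rho_{k_\ell+1},\qquad k:=k_L .$$
Thus $k$ weights are positive, and they take $L$ distinct values. For scores $\boldsymbol s\in\mathbb R^m$ and a label $y$, let $\boldsymbol z:=\boldsymbol 1-\boldsymbol e_y+\boldsymbol s-s_y\boldsymbol 1$. For $n\ge k$, let $\Pi_n\subset\mathbb R^n$ be the convex hull of all rearrangements of $(\rho_1,\dots,\rho_k,0,\dots,0)$.

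**Weighted top-$k$ hinge loss:** This loss is
$$\Phi_{\rm wtk}(\boldsymbol s;y)=\Big(\sum_j\rho_jz_{\pi(j)}\Big)_+ .$$
It is the maximum of $\langle\boldsymbol\beta,\boldsymbol z\rangle$ over $\mathcal B_{\rm wtk}=\operatorname{conv}(\{\boldsymbol 0\}\cup\Pi_m)$.

**Weighted Usunier loss:** This loss is
$$\Phi_{\rm wu}(\boldsymbol s;y)=\sum_j\rho_j\,(z_{\pi(j)})_+ .$$
After $k$ zeros are appended to $\boldsymbol z$, its $k$ largest entries are $(z_{\pi(1)})_+,\dots,(z_{\pi(k)})_+$. So the loss is the maximum of $\langle\boldsymbol\beta,\boldsymbol z\rangle$ over the projection $\mathcal B_{\rm wu}$ of $\Pi_{m+k}$ onto the first $m$ coordinates.

These are the polytopes of [16], with the constants $\rho'_\ell$ there read as the increments $w_\ell$, as its derivation requires. For example, its description of $\mathcal B_{\rm wu}$ is
$$\boldsymbol 0\le\boldsymbol\beta\le\sum_{\ell=1}^L\boldsymbol\lambda_\ell,\qquad \boldsymbol 0\le\boldsymbol\lambda_\ell\le w_\ell\boldsymbol 1,\qquad\langle\boldsymbol 1,\boldsymbol\lambda_\ell\rangle\le k_\ell w_\ell .\tag{1}$$

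### 2.2 Extension Complexity of a Loss Function

A *description* of a polyhedron $P$ is a system of linear equations and inequalities whose solution set is mapped onto $P$ by a linear map. Its *size* is the number of inequalities. The least size is the *extension complexity* $\operatorname{xc}(P)$. It does not increase on passing to a face or a projection.

A loss does not determine its polytope uniquely, because $z_y=0$. We therefore minimize over all choices.

**Definition 1.** For an mdos-type loss $\Phi$, let $\operatorname{xc}(\Phi)$ be the minimum of $\operatorname{xc}(\mathcal B)$ over the polytopes $\mathcal B$ such that $\Phi(\boldsymbol s;y)=\max_{\boldsymbol\beta\in\mathcal B}\langle\boldsymbol\beta,\boldsymbol z\rangle$ for all $\boldsymbol s$ and $y$.

From now on, $\Phi$ is either $\Phi_{\rm wtk}$ or $\Phi_{\rm wu}$. For finite sets $S$ and $T$, define
$$U(S,T):=\min\{|S|,|T|\}-|S\cap T|=\begin{cases}|S\setminus T|&\text{if }|S|\le|T|,\\ |T\setminus S|&\text{if }|S|\ge|T|.\end{cases}\tag{2}$$
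For $n>k$, let $U_n$ be the matrix with these entries whose rows are all $S\subseteq[n]$ and whose columns are all $T\subseteq[n]$ with $|T|\in\{k_1,\dots,k_L\}$.

**Lemma 1.** *We have*
$$\operatorname{xc}(\Pi_{m-1})\le\operatorname{xc}(\Phi)\le\operatorname{rk}_+(U_{m+k})+2 .$$
*The upper bound holds for $\mathcal B_{\rm wtk}$ and $\mathcal B_{\rm wu}$ themselves.*

The proof is in Appendix A. The matrix $U_n$ depends on the positions $k_\ell$ but not on the values of the weights.

### 2.3 Arbitrary Weights

Call $\boldsymbol\rho$ *balanced* if each of its $L+1$ values occurs at least $\lfloor m/(L+1)\rfloor$ times. Balanced weights exist for every $1\le L\le m-1$.

**Theorem 1.** *Let $V$ be the number of distinct rearrangements of $\boldsymbol\rho$. Then*
$$\log_2(V/m)\ \le\ \operatorname{xc}(\Phi)\ \le\ O\big(m\log(L+1)\big).$$
*If $\boldsymbol\rho$ is balanced and $m\ge48$, then $\operatorname{xc}(\Phi)\ge\frac m8\log_2(L+1)$.*

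The proof is in Appendix B. The lower bound is Goemans's counting argument, and the upper bound is the new part.

The construction sorts only blocks of $O(L^2)$ categories. Each block must then account for which case of (2) holds globally. Doing this separately for each $k_\ell$ would cost a factor $L$. Instead, we let different levels share the same terms after shifting them against one another. Sharing creates unwanted contributions, but only at entries large enough to absorb them. Kwan, Sauermann and Zhao [11] use a related idea, sharing terms between well-separated parts of a slack matrix, for low-dimensional polytopes.

### 2.4 Weights on the Top $k$ Positions

In top-$k$ learning, $k$ is much smaller than $m$ and the positive weights are typically distinct. Theorem 1 then gives $O(m\log k)$, as a selection network does. The next theorem removes the logarithm and determines the leading constant.

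**Theorem 2.** *If $k\ge2$, then*
$$2(m-k-1)\ \le\ \operatorname{xc}(\Phi)\ \le\ 2m+O\big(Lk^4m^{2/3}\log^2m\big).$$
*In particular, $\operatorname{xc}(\Phi)=(2+o(1))m$ as $m\to\infty$, uniformly over all weights with $2\le k\le m^{1/16}$.*

The proof is in Appendix C. Each of the matrices $|S\setminus T|$ and $|T\setminus S|$ in (2) has rank about $m$, and the direct formulation pays for both at every level. We show that on small sets they have a common nonnegative part whose removal leaves two matrices of sublinear nonnegative rank. The common part is paid for only once.

### 2.5 Symmetric Descriptions

A description is *symmetric* if the permutation group of the categories acts on its solution set by affine maps that permute the slack functions of its inequalities and project to the coordinate permutations of $\boldsymbol\beta$. The descriptions in [16], such as (1), are symmetric. They are optimal up to a constant within this class.

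**Proposition 1.** *For $m\ge10$ and every weight vector, every symmetric description of $\mathcal B_{\rm wtk}$ or $\mathcal B_{\rm wu}$ has size at least $mL/2$.*

The proof, in Appendix D, adapts Pashkovich's argument for the standard permutahedron [14].

### 2.6 Extension to Several Sums of Largest Entries

Because the factorizations do not depend on the weights, they also describe $L$ separate constraints at once. An example is a family of conditional value-at-risk constraints on $m$ equally likely scenarios.

**Corollary 1.** *The cone*
$$\big\{(\boldsymbol x,\boldsymbol t)\in\mathbb R^m\times\mathbb R^L:\ x_{\pi(1)}+\dots+x_{\pi(k_\ell)}\le t_\ell\ \text{ for all }\ell\big\}$$
*has a description of size $O(m\log(L+1))$, and one of size $2m+O(Lk^4m^{2/3}\log^2m)$.*

The proof is in Appendix E.

## 3 Evaluation of the Sizes

Table 1 compares the number of inequalities in the two regimes.

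**Table 1: Sizes of descriptions.**

| | $L+1$ equally frequent values | $k$ distinct positive weights, $2\le k\le m^{1/16}$ |
|---|---|---|
| Tajima et al. [16] | $\Theta(mL)$ | $\Theta(mk)$ |
| Best symmetric description | $\Theta(mL)$ | $\Theta(mk)$ |
| Comparator networks [2, 6, 8] | $\Theta(m\log m)$ | $\Theta(m\log k)$ |
| Best description | $\Theta(m\log(L+1))$ | $(2+o(1))m$ |

For $L\approx\log m$ in the first column, both earlier methods give order $m\log m$, while the optimum has order $m\log\log m$. The experiments in [16] use $\rho_j=(6-j)_+/15$, so $k=L=5$. For these weights, (1) has $12m+5$ inequalities and every symmetric description has at least $2.5m$. The optimum is $(2+o(1))m$.

These comparisons are asymptotic and count inequalities. The lower-order terms are large and the equations may be dense, so we do not claim faster training.

## 4 Conclusions

The $\Theta(mL)$ descriptions of the weighted mdos-type losses are optimal among symmetric descriptions. Without symmetry, the worst-case size is $\Theta(m\log(L+1))$, and it falls to $(2+o(1))m$ for weights on a short top list.

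We have not determined the size for every individual weight vector. For example, with $k\approx m/\log m$ distinct positive weights, our bounds leave a gap between $\Omega(m)$ and $O(m\log m)$. It remains open whether the size is always $O(m+\log V)$.

## A Proof for Lemma 1

We use Yannakakis's theorem [18] in the following form. Let $P$ be a polytope of positive dimension, and take any finite system of valid inequalities that defines $P$ within its affine hull. Then $\operatorname{xc}(P)$ equals the nonnegative rank of the matrix of slacks of these inequalities at the vertices of $P$.

**Upper bound.** Let $n>k$, and set $\rho_j=0$ for all $j>k$. By Rado's theorem [15], $\Pi_n$ is defined by $\beta([n])=\rho_1+\dots+\rho_k$ and the inequalities
$$\beta(S)\le\rho_1+\dots+\rho_{|S|}=\sum_\ell w_\ell\min\{|S|,k_\ell\}\qquad(S\subseteq[n]).$$
Each vertex has the form $\sum_\ell w_\ell\boldsymbol 1_{T_\ell}$, where $T_\ell$ indexes its $k_\ell$ largest entries. Its slack in the inequality for $S$ is $\sum_\ell w_\ell U(S,T_\ell)$. Every column of the slack matrix is therefore a nonnegative combination of columns of $U_n$. Hence $\operatorname{xc}(\Pi_n)\le\operatorname{rk}_+(U_n)$.

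The polytope $\mathcal B_{\rm wu}$ is a projection of $\Pi_{m+k}$, and $\Pi_m$ is a face of $\Pi_{m+k}$. Multiplying all right-hand sides in a description of $\Pi_m$ by a new variable $\tau\in[0,1]$ gives a description of $\mathcal B_{\rm wtk}$ with two more inequalities. The solutions with $\tau=0$ project to $\boldsymbol 0$ because $\Pi_m$ is bounded.

**Lower bound.** Let $\mathcal B$ represent $\Phi$, and let $\mathcal B'$ be its projection onto the first $m-1$ coordinates. For $y=m$, the vector $\boldsymbol z$ ranges over all $(\boldsymbol z',0)$. If all entries of $\boldsymbol z'$ are positive, both losses equal $\sum_{j\le k}\rho_jz'_{\pi(j)}$.

The support functions of $\mathcal B'$ and $\Pi_{m-1}$ thus agree near $\boldsymbol 1$. Their subdifferentials at $\boldsymbol 1$, which are the faces maximizing $\langle\boldsymbol 1,\cdot\rangle$, also agree. For $\Pi_{m-1}$, this face is the whole polytope. So $\Pi_{m-1}$ is a face of a projection of $\mathcal B$. q.e.d.

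## B Proof for Theorem 1

We use two lemmas. The first is the comparator factorization of [5, 6], written for sets.

**Lemma 2.** *The matrix $U(S,T)$, with $S$ and $T$ ranging over all subsets of a $b$-element set, has nonnegative rank $O(b\log(b+1))$.*

**Lemma 3.** *Let $\Lambda=2^J$ with $J\ge1$. Let $M$ have rows $(s,u)$ and columns $(t,v)$, where $0\le s,t<\Lambda^2$ and $0\le u,v<\Lambda$ are integers, $u$ is odd and $v$ is even. Let its entries be*
$$M\big((s,u),(t,v)\big)=\begin{cases}(s-t)_+&\text{if }u<v,\\ (t-s)_+&\text{if }u>v.\end{cases}$$
*Then $\operatorname{rk}_+(M)\le(12J+2)\Lambda^2$.*

They are proved in Subsections B.3 and B.4.

### B.1 Proof for the Upper Bound

By Lemma 1 and $m+k<2m$, it suffices to prove
$$\operatorname{rk}_+(U_n)=O\big(n\log(L+1)\big)\qquad(n>k).\tag{3}$$
Let $\Lambda$ be the least power of two greater than $2L+1$. If $n<\Lambda^2$, then (3) follows from Lemma 2. Otherwise, partition $[n]$ into $O(n/\Lambda^2)$ blocks, each with fewer than $\Lambda^2$ elements.

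Give the rows and columns the labels
$$u(S):=2\,|\{\ell:k_\ell<|S|\}|+1,\qquad v(T):=2\ell\quad\text{if }|T|=k_\ell .$$
Then $u(S)<v(T)$ exactly when $|S|\le|T|$. For a block $I$, write $S_I=S\cap I$ and $T_I=T\cap I$. We have
$$|S_I\setminus T_I|=U(S_I,T_I)+(|S_I|-|T_I|)_+,$$
and the same identity with $S$ and $T$ exchanged. Summing the appropriate identity over the blocks gives
$$U(S,T)=\sum_I\Big(U(S_I,T_I)+M\big((|S_I|,u(S)),(|T_I|,v(T))\big)\Big).$$
By Lemmas 2 and 3, each block needs $O(\Lambda^2\log\Lambda)$ terms. This proves (3). q.e.d.

### B.2 Proof for the Lower Bound

A system with $N$ inequalities has at most $2^N$ nonempty faces. Distinct vertices of its image have distinct faces as preimages [6]. The polytope $\Pi_{m-1}$ has $V(m-k)/m\ge V/m$ vertices, so Lemma 1 gives $\operatorname{xc}(\Phi)\ge\log_2(V/m)$.

For balanced weights, put $r=\lfloor m/(L+1)\rfloor$, so that $r(L+1)\ge m/2$. Choose $r$ disjoint groups of coordinates, each containing every value once. Permuting within the groups gives
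$$V\ge\big((L+1)!\big)^r\ge(L+1)^{r(L+1)/2}\ge(L+1)^{m/4}.$$
The claim follows because $\log_2m\le m/8$ for $m\ge48$. q.e.d.

### B.3 Proof for Lemma 2

Run a sorting network with $O(b\log(b+1))$ comparators [1] on the indicator vectors of $S$ and $T$. Their inner product starts at $|S\cap T|$ and ends at $\min\{|S|,|T|\}$. A comparator that receives $(x,x')$ from the first vector and $(y,y')$ from the second increases the inner product by
$$x(1-x')\cdot(1-y)y'+(1-x)x'\cdot y(1-y').$$
So $U$ is a sum of two terms per comparator. q.e.d.

### B.4 Proof for Lemma 3

Write $s=\Lambda c+i$ and $t=\Lambda d+i'$ with $0\le c,d,i,i'<\Lambda$. We construct a matrix $W$ such that

- (a) $\operatorname{rk}_+(W)\le12J\Lambda^2$;
- (b) $M-W$ is an affine function of $i$ when $c$, $u$ and the column are fixed;
- (c) $M-W\ge0$.

By (b), every row of $M-W$ is a convex combination of rows with $i\in\{0,\Lambda-1\}$. There are at most $2\Lambda^2$ such rows, and they are nonnegative by (c). Together with (a), this proves the lemma.

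**Definition of $W$.** Number the binary digits $0,\dots,J-1$, starting from the least significant. For $0\le j\le J$, let $u_j$ and $v_j$ be $u$ and $v$ with their $j$ lowest digits set to zero. Put
$$E_j:=\mathbb 1[\,c+2u_j=d+2v_j\,].$$
Let $\mathcal D$ be the set of positions at which the digits of $u$ and $v$ differ. It contains $0$, because $u$ is odd and $v$ is even. For $j\in\mathcal D$, put
$$P_j:=\begin{cases}(i-i')_+&\text{if digit $j$ of $u$ is }0,\\ (i'-i)_+&\text{if digit $j$ of $u$ is }1.\end{cases}$$
Define
$$W:=\sum_{j\in\mathcal D}E_{j+1}P_j+\sum_{j\in\mathcal D\setminus\{0\}}E_j\big(\Lambda-(i-i')_+\big).\tag{4}$$
Every summand lies in $[0,\Lambda]$.

**Property (a).** Fix one of the two sums and a position $j$. Split its contribution according to digit $j$ of $u$, the value of $i$, and the common value of the two sides of the equation in its indicator. There are at most $2\cdot\Lambda\cdot3\Lambda$ choices. For each choice, the contribution is an indicator of the row times a nonnegative function of the column. The total is at most $12J\Lambda^2$ terms.

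**Property (b).** If $j\notin\mathcal D$, then $u_j-v_j=u_{j+1}-v_{j+1}$, so $E_j=E_{j+1}$. Therefore $E_J-E_0=\sum_{j\in\mathcal D}(E_{j+1}-E_j)$. Since $0\in\mathcal D$ and $u_J=v_J=0$, this reads
$$\mathbb 1[c=d]=\sum_{j\in\mathcal D}E_{j+1}-\sum_{j\in\mathcal D\setminus\{0\}}E_j .\tag{5}$$
The functions $(i-i')_+$ and $(i'-i)_+$ differ by an affine function of $i$, and no $E_j$ depends on $i$. By (4) and (5), $W-\mathbb 1[c=d](i-i')_+$ is affine in $i$.

The same holds with $M$ in place of $W$. If $c=d$, then $M$ is $(i-i')_+$ or $(i'-i)_+$. If $c\ne d$, then $s-t$ has the sign of $c-d$ for every $i$, so $M$ is affine in $i$. Subtracting gives (b).

**Property (c).** Let $j^*=\max\mathcal D$. Then $u_{j^*+1}=v_{j^*+1}$, and digit $j^*$ decides whether $u<v$. So the summand $E_{j^*+1}P_{j^*}$ equals $\mathbb 1[c=d]\,M$. Every other summand in (4) has a factor $E_j$ with $1\le j\le j^*$, and each such $j$ occurs at most twice.

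If all these $E_j$ vanish, then $W=\mathbb 1[c=d]\,M\le M$. Otherwise, let $j\in[j^*]$ be largest with $E_j=1$. Then $c-d=2(v_j-u_j)$, where $v_j-u_j$ is a nonzero multiple of $2^j$ with the sign of $v-u$. In particular $c\ne d$, so $W\le2j\Lambda$. Also, $s-t$ has the sign of $v-u$. Hence
$$M=|s-t|\ge(2^{j+1}-1)\Lambda\ge2j\Lambda\ge W .$$
q.e.d.

## C Proof for Theorem 2

The upper bound rests on the following lemma, proved in Subsection C.3.

**Lemma 4.** *Let $q\ge2$, and let $S$ and $T$ range over the subsets of $[q]^3$ with at most $k$ elements. There is a nonnegative matrix $Q$ with $\operatorname{rk}_+(Q)\le q^3$ such that*
$$R_1:=|S\setminus T|-Q\qquad\text{and}\qquad R_2:=|T\setminus S|-Q$$
*are both nonnegative and have nonnegative rank $O(k^4q^2\log^2q)$.*

### C.1 Proof for the Upper Bound

Let $n>k$, and embed $[n]$ in $[q]^3$ with $q=\lceil n^{1/3}\rceil$. On the rows with $|S|>k$,
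$$U_n(S,T)=\sum_{j=1}^n\mathbb 1[j\notin S]\,\mathbb 1[j\in T],$$
which takes $n$ terms. On the remaining rows, (2) gives
$$U_n=Q+\sum_{\ell=1}^L\mathbb 1[|T|=k_\ell]\Big(\mathbb 1[|S|\le k_\ell]\,R_1+\mathbb 1[|S|>k_\ell]\,R_2\Big).$$
Setting rows or columns to zero does not increase nonnegative rank. Since $q^3=n+O(n^{2/3})$, we obtain
$$\operatorname{rk}_+(U_n)\le2n+O\big(Lk^4n^{2/3}\log^2n\big).\tag{6}$$
Now take $n=m+k$ and apply Lemma 1. If $k\le m^{1/16}$, then $Lk^4\le m^{5/16}$, and the error term is $O(m^{47/48}\log^2m)=o(m)$. q.e.d.

### C.2 Proof for the Lower Bound

We adapt the case distinction in [7, Proposition 2.6]. For $n\ge k$, let $r_n$ be the least size of a family of nonnegative functions on the vertices of $\Pi_n$ whose nonnegative combinations include all $\beta_j$ and all $\rho_1-\beta_j$. By Yannakakis's theorem, $\operatorname{xc}(\Pi_n)\ge r_n$ for $n>k$.

We show $r_n\ge2(n-k)$ by induction. The case $n=k$ is trivial. For $n>k$, take a smallest family and fix a representation of each of the $2n$ functions.

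Suppose that some $\beta_j$ uses at least two members with positive coefficients. These members vanish on the face $\beta_j=0$, which is a copy of $\Pi_{n-1}$. The other members serve for that face, so $r_n\ge r_{n-1}+2$.

Otherwise, each $\beta_j$ is a positive multiple of one member. These $n$ members are distinct, because the functions $\beta_j$ have different supports when $n>k$. None of them is used by any $\rho_1-\beta_i$: since $k\ge2$, some vertex has $\beta_i=\rho_1$ and $\beta_j>0$. The remaining members therefore span all the differences $\beta_i-\beta_j$. These differences span a space of dimension $\dim\Pi_n=n-1$. Hence $r_n\ge2n-1$, which completes the induction.

If $m-1>k$, Lemma 1 gives $\operatorname{xc}(\Phi)\ge r_{m-1}\ge2(m-k-1)$. If $m-1=k$, the claim is trivial. q.e.d.

### C.3 Proof for Lemma 4

We spread the elements of $S$ along the first coordinate and those of $T$ along the second. The matrix $Q$ records where the two spreads meet. This arrangement is suggested by the row and column operators of Bacon–Shor codes [3], but no result about codes is needed.

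**Hash functions.** We use polynomial evaluation, as in [10]. Let $D=\lceil\log_2q\rceil$, and choose a prime $p$ with $4k^2D\le p\le8k^2D$. Identify the elements of $[q]$ with distinct polynomials of degree less than $D$ over $\mathbb F_p$. Evaluation at the points of $\mathbb F_p$ gives an indexed family of $p$ maps $h:[q]\to\mathbb F_p$. Two distinct elements collide under fewer than $D$ of them.

For $Z\subseteq[q]$ with $|Z|\le k$, let $H(Z)$ be the subfamily of maps that are injective on $Z$. Then $|H(Z)|\ge p-k^2D\ge2kD$. For $a,a'\in[q]$, define
$$\Gamma_Z(a,a'):=\frac1{|H(Z)|}\sum_{h\in H(Z)}\ \sum_{z\in\mathbb F_p}\mathbb 1[h(a)=z]\,\mathbb 1[h(a')=z]\tag{7}$$
and $N_Z(a,a'):=\Gamma_Z(a,a')-\mathbb 1[a=a']$. The function $N_Z$ is symmetric and satisfies
$$0\le N_Z\le\frac1{2k},\qquad N_Z(a,a')=0\quad\text{for }a,a'\in Z.\tag{8}$$

**The common part.** Write $(a,b,c)$ for an element of $S$ and $(a',b',c')$ for an element of $T$. The symbols $\sum_S$, $\sum_T$ and $\sum_{S,T}$ denote sums over these elements. Let $X$ be the set of first coordinates of $S$, and let $Y$ be the set of second coordinates of $T$. Abbreviate
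$$\delta_1=\mathbb 1[a=a'],\qquad\delta_2=\mathbb 1[b=b'],\qquad\delta_3=\mathbb 1[c=c'],$$
$$N_1=N_X(a,a'),\qquad N_2=N_Y(b,b'),\qquad\Gamma_1=\delta_1+N_1,\qquad\Gamma_2=\delta_2+N_2 .$$
Define
$$Q(S,T):=\sum_{S,T}N_1N_2(1-\delta_3).$$
Grouping by the triple $(a',b,c)$ gives
$$Q=\sum_{(a',b,c)\in[q]^3}\Big(\sum_{a:\,(a,b,c)\in S}N_X(a,a')\Big)\Big(\sum_{\substack{b',c':\,(a',b',c')\in T\\ c'\ne c}}N_Y(b,b')\Big).$$
The first factor depends only on $S$ and the second only on $T$. Thus $\operatorname{rk}_+(Q)\le q^3$.

**The remainder.** For each $T$, fix a map $g_T$ in the family that is injective on the set of first coordinates of $T$. Put $E=\mathbb 1[g_T(a)=g_T(a')]$, so that $E\ge\delta_1$. For each pair of elements,
$$\delta_1\delta_2\delta_3+N_1N_2(1-\delta_3)+(1-N_1)N_2+(E-\delta_1)\Gamma_2\delta_3+\Gamma_1N_2\delta_3=N_2+E\,\Gamma_2\delta_3 .\tag{9}$$
Indeed, the part of the left side without $\delta_3$ is $N_2$. The coefficient of $\delta_3$ is
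$$\delta_1\delta_2-N_1N_2+E\,\Gamma_2-\delta_1(\delta_2+N_2)+(\delta_1+N_1)N_2=E\,\Gamma_2 .$$
Sum (9) over all pairs and use $\sum_{S,T}\delta_1\delta_2\delta_3=|S\cap T|$. This gives $R_1=A_1+A_2+A_3+A_4$, where
$$A_1=\sum_S\Big(1-\sum_T\big(N_2+E\,\Gamma_2\delta_3\big)\Big),\qquad A_2=\sum_{S,T}(1-N_1)N_2,$$
$$A_3=\sum_{S,T}(E-\delta_1)\Gamma_2\delta_3,\qquad A_4=\sum_{S,T}\Gamma_1N_2\delta_3 .$$
We factor these four matrices in turn. Below, $h$ ranges over the $p$ hash maps and $z$ over $\mathbb F_p$.

*Matrix $A_1$.* Use one term for each $(h,z,b,c)$. Its row factor is $|\{a:(a,b,c)\in S,\ h(a)=z\}|$. Its column factor is
$$\mathbb 1[h=g_T]\Big(1-\sum_T\big(N_2+\mathbb 1[g_T(a')=z]\,\Gamma_2\delta_3\big)\Big).$$
We check that this factor is nonnegative.

- If $b\in Y$, then (8) gives $N_2=0$ and $\Gamma_2=\delta_2$. The sum counts the elements of $T$ with $g_T(a')=z$, $b'=b$ and $c'=c$. By the choice of $g_T$, there is at most one.
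- If $b\notin Y$, then $\Gamma_2=N_2\le1/(2k)$. Each of the at most $k$ summands is at most $1/k$.

*Matrix $A_2$.* Use one term for each $(a',b)$. Its factors are
$$\sum_{a,c:\,(a,b,c)\in S}(1-N_1)\qquad\text{and}\qquad\sum_{b',c':\,(a',b',c')\in T}N_2 .$$

*Matrix $A_3$.* Expand $\Gamma_2$ by (7), and use one term for each $(h,z,a,c)$. Its factors are
$$|\{b:(a,b,c)\in S,\ h(b)=z\}|\qquad\text{and}\qquad\frac{\mathbb 1[h\in H(Y)]}{|H(Y)|}\sum_T(E-\delta_1)\,\mathbb 1[h(b')=z]\,\delta_3 .$$

*Matrix $A_4$.* Expand $\Gamma_1$ by (7), and use one term for each $(h,z,b,c)$. Its factors are
$$\frac{\mathbb 1[h\in H(X)]}{|H(X)|}\,|\{a:(a,b,c)\in S,\ h(a)=z\}|\qquad\text{and}\qquad\sum_T\mathbb 1[h(a')=z]\,N_2\,\delta_3 .$$

In every case, once the index is fixed, the first factor is a nonnegative function of $S$ and the second is a nonnegative function of $T$. Hence $R_1\ge0$ and
$$\operatorname{rk}_+(R_1)\le3p^2q^2+q^2=O(k^4q^2\log^2q).$$

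Finally, let a bar denote the exchange of the first two coordinates. The definition of $Q$ gives $Q(S,T)=Q(\bar T,\bar S)$. Therefore $R_2(S,T)=R_1(\bar T,\bar S)$, and the same conclusions hold for $R_2$. q.e.d.

## D Proof for Proposition 1

Consider a symmetric description with slack functions $f_1,\dots,f_N$. Since $L\le m-1$, we may assume $N<\binom m2$. For $m\ge10$, every subgroup of index less than $\binom m2$ in the symmetric group contains all even permutations fixing some point ([4, Theorem 5.2A]; see also [14, Lemma 4]). The stabilizer of $f_r$ has index at most $N$. Let $j_r$ be such a point for it.

Regard a permutation $\sigma$ as the ranking in which category $\sigma(i)$ has rank $i$. Let $\boldsymbol x$ be a solution that projects to $\boldsymbol\rho$. For even $\sigma$, the value $f_r(\sigma\boldsymbol x)$ depends only on the rank of $j_r$. Let $Z_r$ be the set of ranks for which this value is positive.

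Fix $\ell\in[L]$ and $j\in[m]$, and let $j'$ be the cyclic successor of $j$. Choose an even $\sigma$ in which $j'$ has rank $k_\ell$ and $j$ has rank $k_\ell+1$. Let $S$ consist of $j$ and the first $k_\ell-1$ categories of $\sigma$. The inequality
$$\beta(S)\le\rho_1+\dots+\rho_{k_\ell}$$
is valid for both polytopes. It is tight at every ranking that places $S$ first, and its slack at $\sigma$ is $w_\ell>0$.

By linear programming duality, this slack is a nonnegative combination of the $f_r$ on the solution set. So some $f_r$ is positive at $\sigma\boldsymbol x$ and vanishes at every even ranking that places $S$ first. Such even rankings realize every rank at most $k_\ell$ for a given element of $S$, and every larger rank for a given element outside $S$. Indeed, the parity can be corrected by exchanging two other categories on the same side. Consequently, one of the following holds:

- $j_r\in S$, which forces $j_r=j$ and $\min Z_r=k_\ell+1$;
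- $j_r\notin S$, which forces $j_r=j'$ and $\max Z_r=k_\ell$.

In either case, $r$ and the case determine $(j,\ell)$. Hence $2N\ge mL$. q.e.d.

## E Proof for Corollary 1

Take a smallest nonnegative factorization $U_m(S,T)=\sum_rF_r(S)G_r(T)$. We claim that $(\boldsymbol x,\boldsymbol t)$ lies in the cone exactly when there are $\xi_\ell\ge0$ and $\zeta_r\ge0$ such that
$$t_\ell-x(T)=\xi_\ell+\sum_r\zeta_rG_r(T)\qquad\text{for all }\ell\text{ and all }T\text{ with }|T|=k_\ell .\tag{10}$$
If (10) holds, then $x(T)\le t_\ell$ for all such $T$, so the point lies in the cone.

Conversely, write $\boldsymbol x=x_{\pi(m)}\boldsymbol 1+\sum_{i<m}\mu_i\boldsymbol 1_{S_i}$, where $S_i=\{\pi(1),\dots,\pi(i)\}$ and $\mu_i=x_{\pi(i)}-x_{\pi(i+1)}\ge0$. For $|T|=k_\ell$,
$$x(S_{k_\ell})-x(T)=\sum_i\mu_i\,U(S_i,T).$$
So (10) holds with $\xi_\ell=t_\ell-x(S_{k_\ell})$ and $\zeta_r=\sum_i\mu_iF_r(S_i)$. This description has $\operatorname{rk}_+(U_m)+L$ inequalities, and the bounds follow from (3) and (6). q.e.d.
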